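# LocalKMeans: Distributed Local Iterations Can Beat Centralized Lloyd's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

LocalKMeans runs $L$ Lloyd steps on each of $m$ machines between aggregations. Its existing analysis treats these steps as a trade of accuracy for communication. We ask whether they can improve accuracy, and show that they can. Consider a symmetric mixture of two Gaussians in dimension $d\ge2$, with $n$ points per machine. For every signal-to-noise ratio and every $L\ge2$, once $n$ is large, LocalKMeans has smaller excess misclustering risk than Lloyd's algorithm on the pooled data. The saving is an explicit fraction of order $\sqrt{d/n}$. Two machines suffice from a warm start. With polylogarithmically many machines, any positively correlated start suffices, and LocalKMeans also beats the exact $K$-means minimizer. For $L=2$, many machines and $d/n\to\gamma$, we compute the limiting ratio of the two excess risks. The local step helps below a unique threshold in $\gamma$ and hurts above it, but never by more than a universal constant factor.

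## 1 Introduction

Distributed algorithms save communication by taking several steps on local data before synchronizing. The usual benchmark is the same algorithm run on the pooled data, and the usual goal is to show that little is lost.

Vardhan, Zhu, Ghosh and Mazumdar (2025) carried out this program for Lloyd's algorithm. Their guarantee for LocalKMeans requires a signal-to-noise ratio (SNR) $r\gtrsim\max\{1,\sqrt{d/n}\}$. Its final error contains a term $\max\{1,d/n\}/r^2$ that is absent from the centralized guarantee of Lu and Zhou (2016). They interpret the difference as the price of local steps. However, two upper bounds do not determine the sign of that price, and in their CIFAR10 experiment local steps improved on the centralized run.

We therefore ask: **on identically distributed data, can LocalKMeans be more accurate than the centralized algorithm that it imitates?** The answer is yes, already in the two-cluster model of Vardhan et al. The gain does not come from escaping a bad local optimum, since both algorithms are consistent. It arises because the local steps implicitly replace hard labels by soft ones.

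**Notation:** We write $\phi,\Phi$ for the standard normal density and distribution function, and set $\operatorname{sgn}0=0$. An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. We write $X=\tilde O(b)$ if, for some constant $C$, $\|X\|\le b\log^Cn$ outside a negligible event.

### 1.1 Statistical Model

Machine $i\in[m]$ holds the points
$$x_{i,j}=z_{i,j}\theta^\star+w_{i,j}\in\mathbb R^d,\qquad j\in[n].$$
The labels $z_{i,j}$ are uniform signs, $w_{i,j}\sim\mathcal N(0,I_d)$, and all are independent. Put $N=mn$, let $\rho=\|\theta^\star\|>0$ be the SNR, and let $e=\theta^\star/\rho$.

With centers $\pm\theta$, a Lloyd step on machine $i$ and a round of LocalKMeans are
$$T_i(\theta)=\frac1n\sum_{j}\operatorname{sgn}\langle x_{i,j},\theta\rangle\,x_{i,j},\qquad \hat\theta^{(k+1)}=\frac1m\sum_iT_i^L(\hat\theta^{(k)}).$$
Here $T_i^L$ is the $L$-fold composition. After $R$ rounds, points are labeled with the server's center $\hat\theta=\hat\theta^{(R)}$, with ties broken by a fair coin. A fresh point is mislabeled with probability $\Phi(-\rho\cos\angle(\hat\theta,e))$. The true center has error $\Phi(-\rho)$, so we study the **excess misclustering risk**
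$$\mathcal E_L=\mathbb E\,\Phi\big(-\rho\cos\angle(\hat\theta,e)\big)-\Phi(-\rho).$$
Three constants recur:
$$\tau=2\Phi(\rho)-1,\qquad \mu=\mathbb E|\langle x,e\rangle|=\rho\tau+2\phi(\rho),\qquad \lambda=\frac{2\phi(\rho)}{\mu}\in(0,1).$$
The last is the contraction rate of a population Lloyd step near $e$.

**Baselines:** Centralized Lloyd's is the case $L=1$. We also compare with the exact minimizer of $\sum_{i,j}\min_\pm\|x_{i,j}\mp\theta\|^2$, with its sign aligned to $\theta^\star$.

### 1.2 Main Contributions

**Fixed dimension:** For every $d\ge2$, $\rho>0$ and $L\ge2$, Theorem 2.3 gives
$$\frac{\mathcal E_L}{\mathcal E_1}=1-\kappa_dH_L\sqrt{\frac{1-1/m}{n}}+o(n^{-1/2}),$$
with explicit constants $\kappa_d\asymp\sqrt d$ and $H_L>0$.

**Proportional dimension:** For $L=2$, we let $m\to\infty$ and then $n\to\infty$ with $d/n\to\gamma$. Theorem 3.1 computes the limit of $\mathcal E_2/\mathcal E_1$. Theorem 3.2 shows that it crosses $1$ exactly once as $\gamma$ grows and always stays below $6$.

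**Proof Techniques:** The Lloyd map is discontinuous, and its usual linearization error is large enough to hide the gain. We control its correlation with the leading term through an exact identity, obtained by rotating the data and the starting point together.

### 1.3 Related Works

**Clustering with KMeans:** Pollard (1982) proved the central limit theorem for the $K$-means minimizer. Lu and Zhou (2016) obtained the optimal misclustering exponent for Lloyd's algorithm. The closest work is Vardhan et al. (2025), whose bounds are non-asymptotic and cover $K$ clusters. Our results are asymptotic and concern two clusters, but they determine the sign and size of the effect. Lederman et al. (2026) show that Lloyd's algorithm freezes in very high dimension, which agrees with our limit $\gamma\to\infty$.

**Averaging and Smoothing:** For smooth losses, Rosenblatt and Nadler (2016) find that averaging local estimators typically loses at second order, apart from shrinkage effects at special parameter values. Banerjee, Durot and Sen (2019) find pointwise gains in cube-root problems. Our problem has the parametric rate, and the gain occurs at every $\theta^\star\ne0$. That smoothing a hard decision reduces variance is known from bagging (Bühlmann and Yu, 2002) and smoothed estimating equations (Kaplan and Sun, 2017). We show that unmodified local iterations perform such smoothing.

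Our proofs use expansions in the style of Bahadur (1966), the score identity behind the Cramér–Rao bound, and one step of Gaussian conditioning as in Bolthausen (2014).

**Organization.** Sections 2 and 3 treat fixed and proportional dimension. Their proofs are in Appendices A and B.

## 2 LocalKMeans in fixed dimension

Fix $d\ge2$, $L\ge1$, $\rho>0$ and $C_0>0$. Let $n\to\infty$ with $1\le m\le n^{C_0}$.

**Assumption 2.1 (Initialization).** One of the following holds.

(a) *Perturbed start.* $\hat\theta^{(0)}=\rho(e+n^{-\beta}\zeta)$, where $\beta\in(\frac13,\frac12)$ is fixed and $\zeta\sim\mathcal N(0,I_d)$ is independent of everything else.

(b) *Correlated start.* $\hat\theta^{(0)}$ is any function of the data with $\cos\angle(\hat\theta^{(0)},e)\ge c_0$, for a fixed $c_0\in(0,1)$.

Only the direction of a center matters. We call $v\in e^\perp$ the *slope* of $\theta$ if $\theta$ is a positive multiple of $e+v$.

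**Lemma 2.2 (Forgetting the start).** There is a constant $C$ with the following property. After $R\ge C\log n$ rounds, every run satisfying Assumption 2.1 has slope $\tilde O(N^{-1/2})$. The slopes of any two such runs on the same data differ by $\tilde O(1/N)$.

To state the final error, define
$$\kappa_d=\sqrt{\frac2\pi}\,\frac d{d-1}\,\mathbb E\|\mathcal N(0,I_{d-1})\|,\qquad H_L=\frac{2\lambda^L}{(1-\lambda^L)^2}\sum_{k=1}^{L-1}(1-\lambda^k)(1-\lambda^{L-k}).$$
Thus $H_1=0$, and $H_L>0$ for $L\ge2$.

**Theorem 2.3 (Final Error).** There is a constant $C$ such that the following holds for $R\ge C\log n$. Under Assumption 2.1(a) for every $m$, and under Assumption 2.1(b) for $m\ge\log^Cn$,
$$\mathcal E_L=\frac{(d-1)\phi(\rho)}{2\rho\tau^2\,mn}\left(1-\kappa_dH_L\sqrt{\frac{1-1/m}{n}}+o(n^{-1/2})\right).$$

**Proof Sketch.** A label assigned at local step $t$ perturbs the local center, and each later step multiplies that perturbation by about $\lambda$. The final message therefore behaves as if each point carried a weighted average of its $L$ successive labels. During a round, the local decision boundary moves by about $\sqrt{d/n}$. Points in the swept region receive averaged labels strictly between $-1$ and $1$, so they contribute less noise. These points lie next to the true boundary and carry almost no signal. The variance falls at first order in the width of the region, while the signal-to-noise loss from discounting these points is of smaller order.

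**Remark 2.4 (Error on the sample).** Let $A$ be the fraction of the $N$ datapoints mislabeled by the server's center. Appendix A.5 shows that
$$\mathbb EA=\Phi(-\rho)+\mathcal E_L+\tilde O(N^{-5/4}).$$
Hence Theorem 2.3 also holds for $\mathbb EA-\Phi(-\rho)$ when $m\ge n\log^Cn$. This concerns the labels computed just after a broadcast, rather than those left at the end of the local steps.

### 2.1 Comparisons to Baselines

For $L,m\ge2$, Theorem 2.3 gives $\mathcal E_L<\mathcal E_1$ for all large $n$, however much longer the centralized algorithm is run.

When $m\ge\log^Cn$, LocalKMeans also beats the exact minimizer. The direction of that minimizer maximizes $N^{-1}\sum|\langle x_{i,j},u\rangle|$ over unit vectors $u$. The expectation of this function is strictly increasing in $|\langle u,e\rangle|$. By uniform concentration, the minimizer satisfies Assumption 2.1(b) outside a negligible event. It is a fixed point of centralized Lloyd's, so its risk is given by the case $L=1$.

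Since $H_1=0$ and $H_L\to0$ as $L\to\infty$, the gain coefficient is largest at a finite $L\ge2$. For $\rho=1/2$, for example, $H_2\approx0.39$ and $H_6\approx0.84$. For $\rho=1$, $H_2\approx0.17$. The gain decays quickly at high SNR, where few points are ambiguous.

## 3 LocalKMeans in proportional dimension

When $d$ is comparable to $n$, local steps change the leading constant of the risk. We compute the change for $L=2$. Let $a=|\mathcal N(\rho,1)|$ and $B=(\mu a+\gamma)/\sqrt\gamma$. Put
$$q=\mathbb E\,\Phi(-B),\qquad k=\frac1\tau\mathbb E[\tanh(\rho a)\Phi(-B)],\qquad b=\frac2{\sqrt\gamma}\mathbb E\,\phi(B),$$
$$\Pi(\gamma,\rho)=\frac{(1+b)^2-4bq}{(1+b-2k)^2}.$$

**Theorem 3.1 (Exact price of a local step).** Fix $\rho,\gamma>0$ and let $d/n\to\gamma$. Under Assumption 2.1(b), with $R\ge C_n\log m$ for a suitable $C_n$ independent of $m$,
$$\lim_{n\to\infty}\ \lim_{m\to\infty}\ \frac{\mathcal E_2}{\mathcal E_1}=\Pi(\gamma,\rho).$$

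**Theorem 3.2 (Threshold).** For every $\rho>0$ there is a unique $\gamma^\star\in(0,\infty)$ such that $\Pi<1$ for $\gamma<\gamma^\star$ and $\Pi>1$ for $\gamma>\gamma^\star$. Moreover,
$$\Pi(\gamma,\rho)\le\Big(1-\frac\pi4\gamma\exp(-\gamma/2)\Big)^{-2}<6.$$

In particular, no condition relating the SNR to $d/n$ is needed in this regime. As $\gamma\to0$,
$$\Pi=1-\frac{2\lambda^2}{(1+\lambda)^2}\sqrt{\frac{2\gamma}\pi}+O(\gamma).$$
This matches Theorem 2.3, because $H_2=2\lambda^2/(1+\lambda)^2$ and $\kappa_d\sim\sqrt{2d/\pi}$.

## 4 Conclusion

The statistical price of local Lloyd steps can be negative. When machines hold enough points per dimension, these steps soften the labels near the decision boundary and lower the risk below that of centralized $K$-means. We have not treated general $K$, where local steps can also bias the decision boundaries, or $L\ge3$ in proportional dimension.

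## References

- R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 1966.
- M. Banerjee, C. Durot and B. Sen. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.*, 2019.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.*, 2002.
- D. M. Kaplan and Y. Sun. Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory*, 2017.
- R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.
- Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
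- D. Pollard. A central limit theorem for k-means clustering. *Ann. Probab.*, 1982.
- J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 2016.
- H. Vardhan, H. Zhu, A. Ghosh and A. Mazumdar. LocalKMeans: Convergence of Lloyd's algorithm with distributed local iterations. arXiv:2505.18420, 2025.

## A Proofs for Section 2

Let $p=d-1$. We write vectors as pairs in $\mathbb Re\oplus e^\perp$, and bars denote averages over machines. Put
$$\eta=\|v-v'\|,\qquad\omega_k(\eta)=\sqrt{\eta/k}+1/k.$$
All bounds are uniform in $i,v,v'$. Every variable whose expectation we take has polynomially bounded moments. We may therefore truncate it at its $\tilde O$ bound when taking expectations or applying concentration inequalities. If Assumption 2.1 does not supply $\beta$ or $c_0$, fix it arbitrarily in its range.

Negating a datapoint does not change $T_i$. We thus *fold* each $x$ into $\operatorname{sgn}\langle x,e\rangle\,x=(a,y)$. Here $y\sim\mathcal N(0,I_p)$ is independent of $a\ge0$, and $a$ has density
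$$f(a)=f_0\exp(-a^2/2)\cosh(\rho a),\qquad f_0=2\phi(\rho)=\lambda\mu.$$
The conditional mean of $z\operatorname{sgn}\langle x,e\rangle$ given $(a,y)$ is $\tanh(\rho a)$. In particular, $\mathbb E\tanh(\rho a)=\tau$.

At slope $v$, a folded point receives the label $s(v)=\operatorname{sgn}(a+\langle y,v\rangle)$. Write
$$T_i(1,v)=(M_i(v),Y_i(v)),\qquad T_i^L(1,v)=(M_{i,L}(v),Y_{i,L}(v)),$$
$$\Psi_i(v)=Y_{i,L}(v)-vM_{i,L}(v),\qquad \psi(v)=\mathbb E\Psi_i(v).$$
A local step maps $v$ to $\varphi_i(v)=Y_i(v)/M_i(v)$. A round maps $v$ to
$$v^+=v+\bar\Psi(v)/\bar M_L(v).\tag{1}$$

### A.1 Technical Lemmas

For a unit vector $u$ with $u_1=\langle u,e\rangle$, Gaussian integration by parts gives
$$T(u):=\mathbb ET_i(u)=\rho\,(2\Phi(\rho u_1)-1)\,e+2\phi(\rho u_1)\,u.\tag{2}$$
Its components $(M,Y)$ are smooth in the slope, with $M(v)=\mu+O(\|v\|^2)$ and $Y(v)=f_0v+O(\|v\|^3)$. Since $2\Phi(t)-1\ge2t\phi(t)$ for $t\geq0$, we also have $\|Y(v)\|/M(v)\le\|v\|/(1+\rho^2)$.

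**Lemma A.1 (One local step).** On $\mathcal V=\{\|v\|\le1/c_0\}$, the function $T_i-T$ is $\tilde O(n^{-1/2})$, and its increment between $v$ and $v'$ is $\tilde O(\omega_n(\eta))$.

*Proof.* A point changes its label only on the hyperplane $\{v:a+\langle y,v\rangle=0\}$. Because $f$ is bounded, this hyperplane meets a given ball of radius $\eta$ with probability $O(\eta)$. All points have norm $\tilde O(1)$. Bernstein's inequality and a union bound give both claims on an $N^{-2}$-net of polynomial size.

By a binomial tail bound, only $\tilde O(1)$ of all $N$ hyperplanes pass within $N^{-2}$ of any net point. Rounding $v$ to the net therefore costs $\tilde O(1/n)$. ∎

It follows that, for some $C_1\ge1$ and outside a negligible event, $M_i>0$ on $\mathcal V$ and
$$\|\varphi_i(v)\|\le\max\Big\{\frac{\|v\|}{1+\rho^2/2},\ n^{-1/2}\log^{C_1}n\Big\}.\tag{3}$$
The server's slope is a convex combination of the local slopes. Hence, within $O(\log n)$ rounds, all slopes enter $\mathcal B=\{\|v\|\le n^{-1/2}\log^{C_1}n\}$ and remain there.

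Define the scores $S_i=\rho\sum_j\tanh(\rho a_{i,j})y_{i,j}$ and $S=\sum_iS_i$.

**Lemma A.2 (Rotation identities).** The function $\psi$ is smooth, $\psi(0)=0$, and
$$D\psi(v)\,(I+vv^\top)=v\psi(v)^\top-\mathbb E[\Psi_1(v)S_1^\top].\tag{4}$$
Under Assumption 2.1(a), the output direction $\hat u=\hat\theta/\|\hat\theta\|$ (zero if $\hat\theta=0$) satisfies
$$\mathbb E\langle\hat u^\perp,\ S+n^\beta\zeta^\perp\rangle=p\,\mathbb E\hat u_1.\tag{5}$$

*Proof.* By sign invariance, take all $z_{i,j}=1$. For $h\perp e$, let $\Omega=he^\top-eh^\top$. When $e$ is replaced by $\exp(t\Omega)e$, the log-likelihood of machine $i$ has derivative $\langle S_i^\circ,h\rangle$ at $t=0$, where $S_i^\circ=\rho\sum_jx_{i,j}^\perp$. The conditional mean of $S_i^\circ$ given the folded data is $S_i$. The two scores are therefore interchangeable in (4) and (5).

The function $F_e(\theta)=\mathbb E_eT_1^L(\theta)$ is smooth in $e$. It satisfies $F_{Oe}(O\theta)=OF_e(\theta)$ for orthogonal $O$, so it is also smooth in $\theta\neq0$. Reflecting $e^\perp$ gives $\psi(0)=0$.

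Under $\exp(t\Omega)$, the slope $v$ moves with velocity $(I+vv^\top)h$. Differentiating the equivariance relation gives
$$D(\mathbb EY_{1,L})(I+vv^\top)=(\mathbb EM_{1,L})I-\mathbb E[Y_{1,L}S_1^\top],$$
$$D(\mathbb EM_{1,L})(I+vv^\top)=-\mathbb EY_{1,L}^\top-\mathbb E[M_{1,L}S_1^\top].$$
The product rule yields (4).

For (5), rotate $e$ in the laws of both the data and the start. This rotates the law of $\hat u$, so
$$\mathbb E[\hat u\langle S+n^\beta\zeta,h\rangle]=\Omega\,\mathbb E\hat u.$$
Take the inner product with $h$ and sum over an orthonormal basis of $e^\perp$. ∎

We next separate the points near the decision boundary. Put
$$\delta=n^{-\beta}\log^3n,\qquad\varepsilon=\sqrt{\delta/n},\qquad\nu=\mathbb P(a\le\delta)=O(\delta).$$
For large $n$, we have $\delta^2\le\varepsilon\le\delta$. Call a point *near* if $a\le\delta$ and *far* otherwise. Let $n_i$ count the far points on machine $i$, and set
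$$G_i=\frac1{\sqrt{n_i}}\sum_{j\text{ far}}y_{i,j},\qquad g_i=\sqrt{\frac{1-\nu}n}\,G_i.$$
If $n_i=0$, let $G_i$ be an independent standard Gaussian. The $G_i$ are then independent standard Gaussians, jointly independent of all the $a_{i,j}$ and all near $y_{i,j}$. Let $\mathcal F$ be generated by these three families of variables.

**Lemma A.3 (Conditional score).** We have $\mathbb E[g_iS_i^\top]=\rho\tau I+\tilde O(\varepsilon)$ and
$$\mathbb E[S_i\mid\mathcal F]=\frac{n\rho\tau}{1-\nu}\,g_i+D_i,$$
where the $D_i$ are independent and centered, with $\mathbb E\|D_i\|^2=\tilde O(1)$.

*Proof.* Let $t_i=\sum_{j\text{ far}}\tanh(\rho a_{i,j})$. Then $\mathbb Et_i=n(\tau+O(\delta^2))$ and $t_i=n\tau+\tilde O(\sqrt n)$. Bernstein's inequality gives $n_i=n(1-\nu)(1+\tilde O(\varepsilon))$.

Each far $y_{i,j}$ has conditional mean $G_i/\sqrt{n_i}$. The far part of $S_i$ thus has conditional mean $\rho t_iG_i/\sqrt{n_i}$. The near part is $\mathcal F$-measurable and independent of $G_i$, with second moment $O(n\delta^3)=O(1)$. Substituting the estimates for $t_i$ and $n_i$ proves both claims. Each $D_i$ depends only on machine $i$, and is centered because $S_i$ and $g_i$ are. ∎

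### A.2 Single-round expansion

Define the centered process
$$\xi_i(v)=\frac1n\sum_{j\text{ near}}s_{i,j}(v)y_{i,j}-\mathbb E[\mathbb I\{a\le\delta\}s(v)y].$$
It is independent of $g_1,\dots,g_m$. Put $\alpha_t=(1-\lambda^t)/(1-\lambda)$. For $0\le t<L$, let
$$\pi_t=\frac{\lambda^{L-1-t}}{\alpha_L},\qquad\ell_{i,t}(v)=\lambda^tv+\frac{\alpha_t}\mu g_i,\qquad W_i(v)=\sum_t\pi_t\,\xi_i(\ell_{i,t}(v)).$$
The weights $\pi_t$ sum to one. Define the remainder $\Delta_i$ by
$$\Psi_i(v)=\alpha_L\big(g_i-\rho\tau v+W_i(v)\big)+\Delta_i(v).\tag{6}$$

**Lemma A.4.** On $\mathcal B$:

1. $W_i=\tilde O(\varepsilon)$ and $\Delta_i=\tilde O(\sqrt{\varepsilon/n})$.
2. $D\psi=-\alpha_L\rho\tau I+\tilde O(\sqrt\varepsilon)$.
3. $\bar\Psi(v)-\bar\Psi(v')=-\alpha_L\rho\tau(v-v')+\tilde O(\sqrt\varepsilon\,\eta+\omega_N(\eta))$.
4. $\bar\Delta(v)=\tilde O(\sqrt\varepsilon\,\|v\|+\sqrt{\varepsilon/N})$.

*Proof.* **Part 1.** At slopes of size $\tilde O(n^{-1/2})$, every far point has label $+1$ outside a negligible event. Hence
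$$Y_i(v)=g_i+f_0v+\xi_i(v)+\tilde O(1/n),\qquad M_i(v)=\mu+\tilde O(n^{-1/2}).$$
At these slopes, the increments of $\xi_i$ agree with those of $Y_i-Y$ up to a negligible error, so they are $\tilde O(\omega_n(\eta))$. Bernstein's inequality gives $\xi_i(0)=\tilde O(\varepsilon)$. Therefore $\xi_i=\tilde O(\varepsilon)$ at all such slopes.

The local slopes $v_t=\varphi_i^t(v)$ satisfy
$$v_{t+1}=\lambda v_t+(g_i+\xi_i(v_t))/\mu+\tilde O(1/n).$$
Thus $v_t=\ell_{i,t}(v)+\tilde O(\varepsilon)$, and
$$\Psi_i(v)=\alpha_Lg_i-\mu(1-\lambda^L)v+\sum_t\lambda^{L-1-t}\xi_i(v_t)+\tilde O(1/n).$$
Here $\mu(1-\lambda^L)=\alpha_L\rho\tau$. Replacing $v_t$ by $\ell_{i,t}(v)$ inside $\xi_i$ costs $\tilde O(\omega_n(\varepsilon))=\tilde O(\sqrt{\varepsilon/n})$.

**Part 2.** Insert (6) into (4). The variable $W_1(v)$ is $\mathcal F$-measurable and has mean zero given $g_1$. By Lemma A.3,
$$\mathbb E[W_1S_1^\top]=\mathbb E[W_1D_1^\top]=\tilde O(\varepsilon).$$
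Also $\mathbb ES_1=0$ and $\mathbb E[g_1S_1^\top]=\rho\tau I+\tilde O(\varepsilon)$. Since $S_1=\tilde O(\sqrt n)$, we have $\mathbb E[\Delta_1S_1^\top]=\tilde O(\sqrt\varepsilon)$. Finally, $vv^\top$ and $v\psi^\top$ are $\tilde O(1/n)$.

**Part 3.** Lemma A.1 and (2) show that $Y_i(v)-f_0v$, $M_i(v)$ and $\varphi_i(v)-\lambda v$ all have increments $\tilde O(\omega_n(\eta))$ on $\mathcal B$. Since $\omega_n(\eta)\le\eta+2/n$, these bounds can be composed $L$ times. Consequently $Q_i(v)=\Psi_i(v)+\alpha_L\rho\tau v$ has increments $\tilde O(\omega_n(\eta))$.

If no hyperplane of machine $i$ meets the segment $[v,v']$, then $T_i^L$ is constant on it, and the increment of $Q_i$ is $O(\eta)$. Some hyperplane meets the segment with probability $O(n\eta)$. Treating $\eta\ge1/n$ and $\eta<1/n$ separately, we find that the truncated increment has second moment $\tilde O(\eta/n)$.

Bernstein's inequality over the independent machines bounds the centered increments of $\bar Q$, on an $N^{-2}$-net, by
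$$\tilde O\big(\sqrt{\eta/N}+\omega_n(\eta)/m\big)=\tilde O(\omega_N(\eta)).$$
Rounding to the net crosses hyperplanes on only $\tilde O(1)$ machines. Each contributes $\tilde O(1/N)$ to $\bar Q$, and the remaining machines together contribute $O(N^{-2})$. Part 2 bounds the mean increment by $\tilde O(\sqrt\varepsilon\,\eta)$.

**Part 4.** By Part 2, $\mathbb E\Delta_i(v)=\psi(v)+\alpha_L\rho\tau v=\tilde O(\sqrt\varepsilon\|v\|)$. Part 1 and Hoeffding's inequality give the claim on the net.

Rounding changes $\bar Q$ by $\tilde O(1/N)$, as above. The same holds for $\bar W$. Indeed, conditional on the $g_i$, only $\tilde O(1)$ near points have a hyperplane within $N^{-2}$ of their own machine's $\ell_{i,t}(v)$, for any net point $v$. Since $1/N\le\sqrt{\varepsilon/N}$, the claim follows. ∎

### A.3 Proof of Lemma 2.2

By the AM–GM inequality, the error in Lemma A.4(3) is at most $o(1)\eta+\tilde O(1/N)$. Apply that part to $v^+$ and $v$, using (1) and $\bar M_L=\mu+o(1)$. This gives
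$$\|\bar\Psi(v^+)\|\le(\lambda^L+o(1))\|\bar\Psi(v)\|+\tilde O(1/N).$$
Hence, from $O(\log n)$ rounds after entering $\mathcal B$ onward, the server's slope $\hat v$ satisfies $\bar\Psi(\hat v)=\tilde O(1/N)$. Lemma A.4(3) then places any two such slopes within $\tilde O(1/N)$ of each other.

To locate $\hat v$, define
$$\tilde v=\frac{\bar g}{\rho\tau}=\tilde O(N^{-1/2}),\qquad W=\bar W(\tilde v),\qquad U=\hat v-\tilde v.$$
Given the $g_i$, the variable $W$ is an average of $N$ independent centered terms of size $\tilde O(1)$ and variance $O(\delta)$. So $W=\tilde O(\sqrt{\delta/N})$.

Equation (6) and Lemma A.4(4) give $\bar\Psi(\tilde v)=\alpha_LW+\tilde O(\sqrt{\varepsilon/N})$. Applying Lemma A.4(3) to $\hat v$ and $\tilde v$ gives the first bound below. Substituting it back, and using $\sqrt{\delta/N}\le\varepsilon$, gives the second:
$$U=\tilde O(\sqrt{\delta/N}),\qquad U=\frac W{\rho\tau}+\tilde O(\sqrt{\varepsilon/N}).\tag{7}$$
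In particular, $\hat v=\tilde O(N^{-1/2})$. ∎

### A.4 Final statistical error

Set the final slope of a run to zero on the negligible event that it is undefined or has norm above one. A Taylor expansion of $\Phi(-\rho/\sqrt{1+\|v\|^2})$ gives
$$\mathcal E_L=\tfrac12\rho\phi(\rho)\,\mathbb E\|\hat v\|^2+\tilde O(N^{-2}).\tag{8}$$
First assume the perturbed start. We evaluate the three terms of $\mathbb E\|\tilde v+U\|^2$. The first is exact:
$$N\rho^2\tau^2\,\mathbb E\|\tilde v\|^2=p(1-\nu).\tag{9}$$

**The cross term.** Outside a negligible event, all $\|y_{i,j}\|\le\log n$, and by (3) every slope in the run has norm at most $n^{-\beta}\log n$. The run then coincides with the run in which all far labels are frozen at $+1$. After a change on a negligible event, we may thus take $\hat v$ to be measurable with respect to $(\mathcal F,\zeta)$.

Let $v^\circ$ be the final slope of the run started at $e$. It is independent of $\zeta$, and $\hat v-v^\circ=\tilde O(1/N)$ by Lemma 2.2. Hence $\mathbb E\langle\hat v,\zeta^\perp\rangle=\tilde O(1/N)$. Since $\hat u^\perp=\hat v+\tilde O(N^{-3/2})$ and $\hat u_1=1+\tilde O(1/N)$, identity (5) yields
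$$\mathbb E\langle\hat v,S\rangle=p+\tilde O(n^\beta/N).$$
Lemma A.3 gives $\mathbb E\langle\tilde v,S\rangle=p+\tilde O(\varepsilon)$. Subtracting, and conditioning on $(\mathcal F,\zeta)$, we get
$$\tilde O(\varepsilon+n^\beta/N)=\mathbb E\langle U,S\rangle=\frac{N\rho^2\tau^2}{1-\nu}\,\mathbb E\langle U,\tilde v\rangle+\mathbb E\Big\langle U,\sum_iD_i\Big\rangle.$$
By Cauchy–Schwarz, the last term is $\tilde O(\sqrt{\delta/N}\sqrt m)=\tilde O(\varepsilon)$. Because $0<\beta<1/2$,
$$N\,\mathbb E\langle U,\tilde v\rangle=o(n^{-1/2}).\tag{10}$$

**The boundary term.** By (7),
$$N\rho^2\tau^2\,\mathbb E\|U\|^2=N\,\mathbb E\|W\|^2+\tilde O(\sqrt{\delta\varepsilon}).\tag{11}$$
The error is $\tilde O(n^{-1/4-3\beta/4})$, which is $o(n^{-1/2})$ because $\beta>1/3$.

Condition on the $g_i$, and write
$$\ell_{i,t}=\ell_{i,t}(\tilde v)=\tilde v+\alpha_t(g_i-\bar g)/\mu.$$
A point on machine $i$ contributes to $NW$ the centered version of $\mathbb I\{a\le\delta\}\,\tilde s\,y$, where $\tilde s=\sum_t\pi_ts(\ell_{i,t})$ is its soft label. The mean that is subtracted has squared norm $\tilde O(1/n)$. Almost surely,
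$$\tilde s^2=1-2\sum_{t,t'}\pi_t\pi_{t'}\,\mathbb I\{s(\ell_{i,t})\ne s(\ell_{i,t'})\}.$$

Before folding, the labels at $v$ and $v'$ differ when $\langle x,e\rangle$ lies between $-\langle x^\perp,v\rangle$ and $-\langle x^\perp,v'\rangle$. The density of $\langle x,e\rangle$ at $t$ is $f_0/2+O(t^2)$. Moreover, $\mathbb E[\|y\|^2|y_1|]=d\sqrt{2/\pi}$. Thus, for $v,v'=\tilde O(n^{-1/2})$,
$$\mathbb E\big[\|y\|^2\,\mathbb I\{s(v)\ne s(v')\}\big]=\frac{f_0d}2\sqrt{\frac2\pi}\,\|v-v'\|+\tilde O(n^{-3/2}).$$
Far points contribute negligibly to this expectation. Summing the variances and averaging over the $g_i$ gives
$$N\,\mathbb E\|W\|^2=p\nu-d\sqrt{\frac2\pi}\;\mathbb E\|g_1-\bar g\|\;\lambda\sum_{t,t'}\pi_t\pi_{t'}|\alpha_t-\alpha_{t'}|+\tilde O(1/n).\tag{12}$$

We have $\alpha_k-\alpha_{k-1}=\lambda^{k-1}$, together with
$$\sum_{t<k}\pi_t=\frac{\lambda^{L-k}\alpha_k}{\alpha_L},\qquad \sum_{t\ge k}\pi_t=\frac{\alpha_{L-k}}{\alpha_L}.$$
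Therefore
$$\lambda\sum_{t,t'}\pi_t\pi_{t'}|\alpha_t-\alpha_{t'}|=\frac{2\lambda^L}{\alpha_L^2}\sum_{k=1}^{L-1}\alpha_k\alpha_{L-k}=H_L.$$
Also, $g_1-\bar g$ is centered Gaussian with covariance $(1-\nu)(1-1/m)I_p/n$.

**Completing the proof.** Combining (9)–(12), the terms $p\nu$ cancel and
$$N\rho^2\tau^2\,\mathbb E\|\hat v\|^2=p\left(1-\kappa_dH_L\sqrt{\frac{1-1/m}n}+o(n^{-1/2})\right).$$
With (8), this proves Theorem 2.3 for the perturbed start.

By Lemma 2.2, switching to a correlated start changes $N\,\mathbb E\|\hat v\|^2$ by $\tilde O(N^{-1/2})$. This is $o(n^{-1/2})$ when $m\ge\log^Cn$ and $C$ is large enough. ∎

### A.5 Proof of Remark 2.4

Let $A^\star$ be the sample error of the true center, so that $\mathbb EA^\star=\Phi(-\rho)$. Averaging over the labels, given the datapoints and the start, yields
$$\mathbb E[A-A^\star\mid x,\hat\theta^{(0)}]=\frac1N\sum_{i,j}\tanh(\rho a_{i,j})\,\frac{1-s_{i,j}(\hat v)}2.$$
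At a fixed slope $v$, the mean of each summand is the excess risk of $v$. The summand is at most $\rho\|y\|\|v\|$ and has variance $O(\|v\|^3)$. The net argument of Lemma A.1 bounds the deviation by $\tilde O(N^{-5/4})$, uniformly over $\|v\|=\tilde O(N^{-1/2})$. Evaluate at $\hat v$ and take expectations. ∎

## B Proofs for Section 3

### B.1 Many machines

Fix $n$, $d\ge3$ and $L$. Orthogonal invariance in $e^\perp$ gives $\psi(v)=-c(v)v$, where the scalar $c(v)$ is continuous and depends only on $\|v\|$. Applying (4) to a unit vector $h\perp e,v$ gives
$$c(v)=\mathbb E\big[\langle Y_{1,L}(v),h\rangle\langle S_1^\circ,h\rangle\big].\tag{13}$$

**Lemma B.1.** Suppose $0<c(v)<\mathbb EM_{1,L}(v)$ on $\mathcal V$. Under Assumption 2.1(b), with $R\ge C_n\log m$,
$$\lim_{m\to\infty}m\,\mathcal E_L=\frac{\rho\phi(\rho)}2\,\frac{\mathbb E\|Y_{1,L}(0)\|^2}{c(0)^2}.$$

*Proof.* In this proof, $\tilde O$ and negligibility refer to $m$. The function $T_i^L$ is bounded by $n^{-1}\sum_j\|x_{i,j}\|$ and changes only on the hyperplanes of machine $i$. The proof of Lemma A.1 therefore applies with machines in place of points. It shows that the centered average of the $T_i^L$ is $\tilde O(m^{-1/2})$, with increments $\tilde O(\omega_m(\eta))$.

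A population round multiplies the slope by $1-c(v)/\mathbb EM_{1,L}(v)$. By compactness, this factor lies in a closed subinterval of $(0,1)$. The slopes thus reach size $\tilde O(m^{-1/2})$ within $O(\log m)$ rounds and stay there. At that scale,
$$\bar\Psi(v)-\bar\Psi(v')=-c(0)(v-v')+\tilde O(\omega_m(\eta)).$$
The argument of Appendix A.3 gives $\bar\Psi(\hat v)=\tilde O(1/m)$. Hence $\hat v=\bar\Psi(0)/c(0)+\tilde O(m^{-3/4})$. The vector $\bar\Psi(0)$ averages $m$ independent centered copies of $Y_{1,L}(0)$, so the Taylor expansion behind (8) finishes the proof. ∎

For $L=1$, the hypothesis follows from (2). In that case $c(0)=\rho\tau$ and $\mathbb E\|Y_{1,1}(0)\|^2=p/n$.

### B.2 Proof of Theorem 3.1

Consider one machine, take all $z_j=1$, and do not fold. Let $n\to\infty$ along any sequence of slopes $v\in\mathcal V$ whose norms converge. After a rotation, the unit vector $u$ of slope $v$ converges within a fixed plane $P\ni e$. In this subsection, bars and $\operatorname{cov}$ denote empirical means and covariances over $j$.

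Let $s_j=\operatorname{sgn}\langle x_j,u\rangle$, and write $x_j=x_j^P+s_jy_j$ with $y_j\in P^\perp$. The $y_j$ are independent standard Gaussians, independent of the $x_j^P$. A Gaussian sample mean is independent of the residuals, so we may write
$$y_j=\bar y+(Z_j-\bar Z)\frac{\bar y}{\|\bar y\|}+(V_j-\bar V).$$
Given $\bar y$ and the $x_j^P$, the $Z_j$ are standard normal, the $V_j$ are standard Gaussian in $(P+\mathbb R\bar y)^\perp$, and all are independent.

The labels at the second step are
$$s_j'=\operatorname{sgn}\Big(\langle x_j^P,T_1(u)\rangle+s_j\big(\|\bar y\|^2+\|\bar y\|(Z_j-\bar Z)\big)\Big).$$
They do not depend on the $V_j$. In probability, $\|\bar y\|^2\to\gamma$ and the $P$-component of $T_1(u)$ tends to $T(u)$. By the law of large numbers, the empirical averages below converge to expectations for
$$s=\operatorname{sgn}\langle x,u\rangle,\qquad s'=\operatorname{sgn}(J+sZ),\qquad J=\frac{\langle x,T(u)\rangle+\gamma s}{\sqrt\gamma}.$$
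Here $x\sim\mathcal N(\rho e,I_P)$ and $Z\sim\mathcal N(0,1)$ are independent. The discontinuities cause no difficulty, since the arguments of both signs have no atom at zero. Put
$$b_u=\frac{\mathbb E[ss'Z]}{\sqrt\gamma}=\frac2{\sqrt\gamma}\mathbb E\phi(J)>0.$$

For weights $t_j,t_j'\in[-1,1]$ that do not depend on the $V_j$, integrating out the $V_j$ gives
$$\mathbb E_V\Big\langle\frac1n\sum_jt_jy_j,\frac1n\sum_jt_j'y_j\Big\rangle=\big(\bar t\|\bar y\|+\operatorname{cov}(t,Z)\big)\big(\bar t'\|\bar y\|+\operatorname{cov}(t',Z)\big)+\frac{d-3}n\operatorname{cov}(t,t').$$
Each of the two vectors has norm at most $n^{-1/2}$ times the operator norm of the Gaussian matrix $(y_j)$. That quantity has bounded moments, so limits pass through expectations.

The $P^\perp$-components of $T_1^2(u)$ and $S_1^\circ/(n\rho)$ have weights $s_js_j'$ and $s_j$, respectively. Averaging (13) over an orthonormal basis of $P^\perp$, we obtain
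$$c(v)\to\rho\,(\mathbb Es'+b_u\mathbb Es),\qquad\mathbb E\big\|(T_1^2(u))^{P^\perp}\big\|^2\to\gamma\,(1+2b_u\mathbb E[ss']+b_u^2).\tag{14}$$

**Contraction.** The function $\mathbb E_Zs'=2\Phi(J)-1$ is odd in $x$ and strictly increasing in the direction $e$. So $\mathbb Es'>0$, and clearly $\mathbb Es>0$. Gaussian integration by parts along $e$, dropping the positive jump across $u^\perp$, gives
$$\lim\mathbb EM_{1,2}(v)=\mathbb E[s'\langle x,e\rangle]\ge\rho\,\mathbb Es'+b_u\langle T(u),e\rangle>\rho\,(\mathbb Es'+b_u\mathbb Es)>0.$$
The strict middle inequality follows from (2). The sequence of slopes was arbitrary, so by compactness the hypothesis of Lemma B.1 holds for all large $n$.

**The ratio.** At $u=e$, we have $T(e)=\mu e$ and $sJ=B$. Using $\mathbb E[s\mid a]=\tanh(\rho a)$, we find
$$b_u=b,\qquad\mathbb Es=\tau,\qquad\mathbb E[ss']=1-2q,\qquad\mathbb Es'=\tau(1-2k).$$
By (14) and isotropy in $e^\perp$,
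$$c(0)\to\rho\tau(1+b-2k),\qquad\mathbb E\|Y_{1,2}(0)\|^2\to\gamma\big((1+b)^2-4bq\big).$$
Apply Lemma B.1 with $L=2$ and $L=1$, and divide. ∎

### B.3 Proof of Theorem 3.2

Put $\sigma=\sqrt\gamma$, and let primes on $b,q,k,r,\Gamma$ denote derivatives in $\sigma$. Define
$$r=\frac kq,\qquad\Gamma=\frac{b(1-r)}r+k.$$
Expanding the denominator of $\Pi$ shows that $1-\Pi$ has the sign of $\Gamma-1$. We use the standard facts that the Gaussian hazard rate $h(t)=\phi(t)/\Phi(-t)$ satisfies $h(t)>t$ and $0<h'(t)<1$.

**Bounds on $b$ and $q$.** Substituting $a=\sigma t/\mu$ gives
$$b=\frac2\mu\int_0^\infty f(\sigma t/\mu)\,\phi(t+\sigma)\,dt,\qquad q=\frac\sigma\mu\int_0^\infty f(\sigma t/\mu)\,\Phi(-t-\sigma)\,dt.$$
Since $(\log f)'\le\rho<\mu$, each integrand has logarithmic $\sigma$-derivative at most $t-(t+\sigma)=-\sigma$. Hence
$$b'/b\le-\sigma,\qquad q'/q\le1/\sigma.\tag{15}$$

**Bound on $k$.** For $a,t\ge0$,
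$$f(a)\tanh(\rho a)\le f_0\rho a\exp(\rho a),\qquad\Phi(-t-\sigma)\le\exp(-\sigma t-\gamma/2)\,\Phi(-t).$$
Also $\int_0^\infty t\,\Phi(-t)\,dt=1/4$, $\tau\ge f_0\rho$ and $\mu^2\ge2/\pi$. The same substitution therefore gives
$$k\le\frac{f_0\rho}{4\tau\mu^2}\,\gamma\exp(-\gamma/2)\le\frac\pi8\,\gamma\exp(-\gamma/2)<\min\Big\{0.29,\ \frac\gamma{1+\gamma}\Big\}.\tag{16}$$
Since $\Pi\le(1-2k)^{-2}$, this proves the stated upper bound.

**Monotonicity of $r$.** The number $\tau r$ is the mean of the increasing function $\tanh(\rho a)$ under the density proportional to $f(a)\Phi(-B)$. This family has a monotone likelihood ratio in $\sigma$, because
$$\partial_\sigma\partial_a\log\Phi(-B)=\frac\mu{\sigma^2}h(B)-\frac\mu\sigma h'(B)\Big(1-\frac{\mu a}{\sigma^2}\Big)\ge\frac\mu{\sigma^2}\big(h(B)-\sigma\big)>0.$$
Thus $r'\ge0$.

**A single crossing.** As $\sigma\to0$, we have $b\to\lambda$, $q\asymp\sigma$ and $k=O(\sigma^2)$. So $r\to0$ and $\Gamma\to\infty$. As $\sigma\to\infty$, we have $b,k\to0$ while $r$ stays bounded away from zero. So $\Gamma\to0$.

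At any point where $\Gamma=1$, we have $b(1-r)/r=1-k>0$, and hence $0<r<1$. At such a point,
$$\Gamma'=(1-k)\frac{b'}b+k\frac{q'}q+\frac{r'}r\Big(k-\frac{1-k}{1-r}\Big).$$
The last term is nonpositive, since $k<1/2$. By (15) and (16),
$$\Gamma'\le-(1-k)\sigma+\frac k\sigma<0.$$
Every crossing of the level $1$ is therefore strictly downward, so there is exactly one. ∎
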